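# Fixed points and equilibria of fuzzy abstract economies with non-acyclic values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which compact polyhedra can be admitted, alongside compact convex sets, as values of the upper semicontinuous correspondences of a fuzzy abstract economy. If the number of agents is unrestricted, they are exactly the rationally acyclic ones. If the number of nonconvex agents is bounded, acyclicity is not necessary: for copies of a rigid polyhedron, the largest admissible number is a stable homotopy invariant. In particular, Himmelberg's fixed point theorem remains true when each value is convex or homeomorphic to a given fake projective plane with trivial automorphism group.

## 1. Introduction

Fuzzy abstract economies describe constraints and preferences by fuzzy sets in the sense of Zadeh [26]. Patriche [20] studied a fuzzy form of Yuan's model [25] under weakened upper semicontinuity and selection hypotheses. Her method joins two correspondences of each agent along an open set and applies a theorem of the type of Himmelberg's [13]. Other weakenings of continuity appear in [11] and [12]. All these results keep a convexity assumption on the values.

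Joining two correspondences creates no new values, so the method works for every class of values that has a collective fixed point theorem. It is natural to ask how large such a class can be. Eilenberg and Montgomery [7] replaced convexity by acyclicity. Debreu [4] used contractible values in the first theorem on abstract economies, and Park [19] proved the acyclic form of Himmelberg's theorem.

The results known to us for non-acyclic values impose something further on the correspondence. Examples are continuity [18], a dimension bound on the set of points with exceptional values (see [8]), or a homological condition on the whole graph, as in [22]. See also [14] for products of essential maps and [1] for recent work on nonconvex abstract economies.

We assume only upper semicontinuity and a condition on each value separately. To a compact polyhedron $C$ we attach a number $\nu(C)\in\{0,1,\dots,\infty\}$, and we prove the following.

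1. Suppose that each value is convex or a copy of a *rigid* polyhedron $C$. Copies and rigidity are both understood topologically, or both affinely. Then all economies with at most $r$ nonconvex agents have an equilibrium if and only if $r\le\nu(C)$.
2. The converse of the Eilenberg–Montgomery theorem is false, even for closed manifolds. A fake projective plane is acyclic over no field. Yet, if it has no nontrivial automorphism, its homeomorphic copies can be admitted in Himmelberg's theorem.
3. For every $r$ there is a polyhedron, acyclic over no field, whose affine copies can be admitted for $r$ agents. Affine copies of a suitably embedded $\mathbb{CP}^2$ can be admitted for two agents, but not for three.
4. For arbitrarily many agents the converse is true. A class of polyhedra can be admitted if and only if all its members are rationally acyclic. Sufficiency follows from [19], and our contribution is necessity.

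For a non-rigid $C$ that is not rationally acyclic, we prove only that $\nu(C)$ is an upper bound. In particular, we do not decide whether all homeomorphic copies of $\mathbb{CP}^2$ can be admitted in the fixed point theorem.

Section 2 fixes notation and introduces $\nu$. Section 3 contains the new classes of correspondences, the examples and the fixed point theorems. Section 4 treats equilibria.

## 2. Preliminaries and notation

All vector spaces are real, Hausdorff and locally convex. A correspondence $T:X\to2^Y$ is *upper semicontinuous* (u.s.c.) if $\{x:T(x)\subset U\}$ is open for every open $U\subset Y$. Products and continuous images of u.s.c. correspondences with compact values are u.s.c.

A *polyhedron* is a nonempty space homeomorphic to a finite simplicial complex. A nonempty compact space is *rationally acyclic* if its reduced rational Čech homology vanishes.

We write $SK$ for the unreduced suspension of $K$, based at a pole. Pointed spaces are also regarded as spectra, and $\mathbb S$ is the sphere spectrum. For a prime $p$, $K(n)$ denotes Morava K-theory, with $K(0)=H\mathbb Q$ and $K(\infty)=H\mathbb F_p$. We use three known results.

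**(A)** (Park [19]) Let $X$ be convex and $D\subset X$ compact. Every u.s.c. $T:X\to2^D$ with compact rationally acyclic values has a fixed point.

**(B)** (Hopkins and Smith [15, Theorem 3]) If a map from $\mathbb S$ to a $p$-local spectrum vanishes in $K(n)_*$ for all $0\le n\le\infty$, then some smash power of it is zero.

**(C)** (Dold and Puppe [5]) Let $C\subset\mathbb R^m$ be a compact neighborhood retract and $C^*=\mathbb R^m\setminus C$. The map $\delta:C\times C^*\to\mathbb R^m\setminus\{0\}$, $\delta(c,x)=x-c$, induces a Spanier–Whitehead duality $\hat\delta:C_+\wedge SC^*\to S^m$.

For a polyhedron $C$, let $\iota:\tilde C\to C_+$ be the fibre of the stable map $C_+\to\mathbb S$. Then $\iota$ is split injective and $SC\simeq\Sigma\tilde C$. Let $\tilde C^\vee$ be the dual of $\tilde C$. Complete the evaluation map $e$ to a cofibre sequence
$$\tilde C\wedge\tilde C^\vee\xrightarrow{\ e\ }\mathbb S\xrightarrow{\ \lambda\ }R .$$
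The dual of this sequence occurs in the proof of the thick subcategory theorem in [15].

**Definition 1.** We put $\nu(C)=\sup\{r\ge0:\lambda^{\wedge r}\neq0\}$, where $\lambda^{\wedge0}$ is the identity of $\mathbb S$.

**Lemma 1.** *Let $C$ be a polyhedron.*

*a) $\lambda g=0$ for every spectrum $Z$ and every map $g:\tilde C\wedge Z\to\mathbb S$.*

*b) If $\beta:\Sigma^k\mathbb S\to Y$ satisfies $\beta\wedge1_{\tilde C}=0$ and $\beta^{\wedge r}\ne0$, then $\nu(C)\ge r$.*

*c) $\nu(C)\ge1$ if and only if no stable self-map of $\tilde C$ has Lefschetz number $1$.*

*d) $\nu(C)=\infty$ if and only if $C$ is rationally acyclic.*

*Proof.* a) By duality, $g=e\circ(1\wedge g')$ for some $g':Z\to\tilde C^\vee$.

b) We have $\beta\circ\Sigma^ke=(1_Y\wedge e)\circ(\beta\wedge1\wedge1)=0$. Hence $\beta$ factors through $\Sigma^k\lambda$.

c) We have $\lambda=0$ exactly when $1$ lies in the image of $\pi_0(e):[\tilde C,\tilde C]\to\mathbb Z$. This homomorphism is the trace, which equals the Lefschetz number [5].

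d) If $C$ is rationally acyclic, then $\lambda$ and its smash powers are rational equivalences.

Otherwise $K(n)_*\tilde C\ne0$ for all $p$ and $n$. This follows from [21, Theorem 2.11] for finite $n$, and from universal coefficients for $n=\infty$. The triangle identity of duality shows that $e\wedge1_{\tilde C}$ is split surjective, so $\lambda\wedge1_{\tilde C}=0$. The Künneth formula now gives $K(n)_*\lambda=0$.

The case $n=0$ shows that $\lambda$ has finite order $d$. By (B), some power $\lambda^{\wedge r}$ vanishes after localization at each prime dividing $d$. It is also annihilated by $d$, so it is zero. $\square$

**Lemma 2.** *We have $\nu(\mathbb{CP}^2)=2$. For every $r$ there is a connected polyhedron $C$ with $r\le\nu(C)<\infty$.*

*Proof.* For $C=\mathbb{CP}^2$ we have $\tilde C=\Sigma^2Y$, where $Y=\mathbb S\cup_\eta e^2$ and $\eta$ is the Hopf class. Let $\beta\in\pi_1KO$ be the image of $\eta$. Wood's theorem (see [17]) gives $KO\wedge Y\simeq KU$. Thus $\beta\wedge1_Y$ lies in $KU^{-1}(Y)=0$. Since $\beta^2\ne0$ in $\pi_2KO$, Lemma 1 b) gives $\nu\ge2$.

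By Lemma 1 a), $\lambda$ annihilates the pinch map $\Sigma^{-2}Y\to\mathbb S$. Hence $\lambda=a\eta$ for some $a\in\pi_{-1}R$. Toda's relation $\eta^2\in\langle2,\eta,2\rangle$ [24] shows that $\eta^2$ factors through $Y$, so $\lambda\eta^2=0$. Therefore
$$\lambda^{\wedge3}=\pm(\lambda\eta^2)\wedge a\wedge a=0 .$$

For the second assertion take an odd prime $p>2r$. Toda's element $\beta=\beta_1\in\pi_k\mathbb S$, where $k=2p^2-2p-2$, satisfies $\beta^{p-1}\ne0$ [23]. Let $C$ have the homotopy type of $S^n\cup_\beta e^{n+k+1}$, with $n$ large.

The map $\beta\wedge1_{\tilde C}$ vanishes on the bottom cell, so it factors through the pinch map $q$. As $\beta q=0$, we obtain $\beta^2\wedge1_{\tilde C}=0$. Lemma 1 b), applied to $\beta^2$, gives $\nu(C)\ge r$, and Lemma 1 d) gives $\nu(C)<\infty$. $\square$

## 3. Correspondences with values modelled on a polyhedron

**Definition 2.** A *pattern* is one of the following.

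1) A *topological pattern* is a polyhedron $C$. Every continuous map from $C$ to a vector space $E$ is called *admissible*. A *copy* of $C$ is a subset of $E$ homeomorphic to $C$.

2) An *affine pattern* is a compact semialgebraic set $C$ whose affine hull is $\mathbb R^N$, $N\ge1$. The *admissible* maps are the restrictions of affine maps $\mathbb R^N\to E$. A *copy* is the image of $C$ under an injective affine map $\mathbb R^N\to E$.

A correspondence is *$C$-valued* if each of its values is a nonempty compact convex set or a copy of $C$.

By semialgebraic triangulation, an affine pattern is a polyhedron, and it is a deformation retract of arbitrarily small open neighborhoods in $\mathbb R^N$.

**Definition 3.** A topological pattern $C$ is *rigid* if it is connected and aspherical, $\pi_1C$ is nontrivial with trivial centre, and every endomorphism of $\pi_1C$ is trivial or inner. An affine pattern $C$ is *rigid* if every affine map $\ell:\mathbb R^N\to\mathbb R^N$ with $\ell(C)\subset C$ is constant or the identity.

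**Example 1.** *Every polyhedron of dimension $d\ge1$ is homeomorphic to a rigid affine pattern in $\mathbb R^{2d+1}$.*

Realize the polyhedron as a simplicial complex $C_0\subset\mathbb R^n$ and fix an edge $J$. Put $N=2d+1$ and $k=N(N+1)+1$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^N$ of degree at most $2k$. The values of such a map at $2k$ distinct points can be prescribed arbitrarily. A generic $f\in\mathcal P$ has three properties:

(i) $f$ is injective on $C_0$;

(ii) $f(J)$ lies in no hyperplane;

(iii) there are no affine self-map $\ell$ of $\mathbb R^N$ and $2k$ distinct points $c_j,c_j'\in C_0$ with $\ell f(c_j)=f(c_j')$ for $j=1,\dots,k$.

For (ii), consider the values at $N+1$ fixed points of $J$. The maps violating (i) form a semialgebraic set of dimension at most $\dim\mathcal P+2d-N$. Those violating (iii) form one of dimension at most $\dim\mathcal P+N(N+1)+2kd-kN$. Both numbers equal $\dim\mathcal P-1$.

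Put $C=f(C_0)$. Suppose that $\ell(C)\subset C$, where $\ell$ is affine and neither constant nor the identity. By (ii), the polynomial arc $f(J)$ meets each proper affine subspace in a finite set. So $\ell$ is finite-to-one on this arc and fixes only finitely many of its points. We can therefore choose $x_1,\dots,x_k\in f(J)$ successively so that the $2k$ points $x_j,\ell(x_j)$ are distinct. This contradicts (iii).

**Example 2.** A *fake projective plane* is a compact complex surface, other than $\mathbb{CP}^2$, with Betti numbers $1,0,1,0,1$. It is the quotient of the complex $2$-ball by a torsion-free cocompact lattice $\pi$, and it has no antiholomorphic automorphism [16]. The classification completed in [3] includes such surfaces with trivial automorphism group.

*A fake projective plane $C$ with trivial automorphism group is a rigid topological pattern, and $\nu(C)\ge1$.*

Since $C$ is closed and negatively curved, it is aspherical and $\pi$ has trivial centre. By the Eells–Sampson theorem, an endomorphism of $\pi$ is induced, up to conjugation, by a harmonic map $f:C\to C$. The theorems of Siu, Sampson and Carlson–Toledo [2, Section 7] leave three possibilities for a harmonic map from a compact Kähler manifold to a compact ball quotient.

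- *The image is a point or a closed geodesic.* Then $f_*$ is trivial, because $b_1(C)=0$.
- *The map factors through a holomorphic map onto a compact Riemann surface.* The pullback of its area class is then a nonzero class in $H^2(C;\mathbb R)$ with square zero. This is impossible by Poincaré duality, because $b_2(C)=1$.
- *The map is holomorphic or antiholomorphic, and has real rank greater than $2$ somewhere.* Then its degree is positive. The simplicial volume of $C$ is positive [10], so the degree is $1$ and $f_*$ is onto. Finitely generated linear groups are Hopfian, so $f_*$ is an automorphism. By Mostow rigidity it is induced by an isometry. This isometry is holomorphic or antiholomorphic, hence the identity. So $f_*$ is inner.This proves rigidity. Next let $h$ generate $H^2(C;\mathbb Z)$ modulo torsion, so that $h^2$ generates $H^4(C;\mathbb Z)$. A stable self-map of $\tilde C$ sends $h$ to $ah+t$, with $t$ torsion, and sends $h^2$ to $bh^2$. It commutes with $Sq^2$, so modulo $2$ we have
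$$bh^2\equiv(ah+t)^2=a^2h^2 .$$
Its Lefschetz number $a+b$ is therefore even, and Lemma 1 c) applies.

The fixed point theorem rests on the following construction, which adapts the first step of the nullification of Bousfield and Dror Farjoun [6]. Rigidity makes this one step enough to contract every value.

Fix a pattern $C$, and let $\hat C\supset C$ be its cone. For $U\subset E$, let $\mathcal M(U)$ be the space of admissible maps with image in $U$, with the topology of uniform convergence. We identify $U$ with the constant maps. Write $Y^\bullet$ for the singular simplicial set of a space $Y$.

For $U\subset\mathcal N\subset\mathcal M(U)$, attach $\mathcal N^\bullet\times\hat C^\bullet$ to $U^\bullet$ along
$$(\mathcal N^\bullet\times C^\bullet)\cup(U^\bullet\times\hat C^\bullet),\tag{1}$$
using evaluation on the first part and projection on the second. Let $\Psi(U,\mathcal N)$ be the geometric realization of the result, and put $\Psi(U)=\Psi(U,\mathcal M(U))$. Enlarging $U$ and $\mathcal N$ gives an inclusion of CW complexes. Moreover,
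$$\Psi(U)/|U^\bullet|\simeq|\mathcal M(U)^\bullet/U^\bullet|\wedge SC.\tag{2}$$
We need two observations.

($\alpha$) *If $U\to\mathcal N$ is a weak equivalence, then so is $|U^\bullet|\to\Psi(U,\mathcal N)$.* Indeed, the inclusion of (1) in $\mathcal N^\bullet\times\hat C^\bullet$ is then a weak equivalence.

($\beta$) *Let $\mathcal N=\mathcal N_0\sqcup\mathcal N_1$ be a topological sum. Suppose that $U\to\mathcal N_0$ is a weak equivalence, and that $\mathcal N_1$ is weakly contractible and contains a weak equivalence $C\to U$. Then $\Psi(U,\mathcal N)$ is contractible.* Indeed, it is obtained from $\Psi(U,\mathcal N_0)$ by attaching the contractible complex $|\mathcal N_1^\bullet\times\hat C^\bullet|$ along $|\mathcal N_1^\bullet\times C^\bullet|$. By ($\alpha$), the attaching map is a homotopy equivalence.

**Lemma 3.** *Let $C$ be rigid, and let $A\subset E$ be a nonempty compact convex set or a copy of $C$. Every open $U\supset A$ contains an open $U'\supset A$ such that $\Psi(U')\to\Psi(U)$ is null-homotopic.*

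*Proof.* If $A$ is convex, choose $U'$ convex. Then $\mathcal M(U')$ is convex too, and $\Psi(U')$ is contractible by ($\alpha$).

Let $A$ be a copy of a topological pattern. The components of the space of self-maps of the aspherical complex $C$ correspond to the conjugacy classes of endomorphisms of $\pi_1C$. Each component is aspherical, and evaluation identifies its fundamental group with the centralizer of the image [9]. By rigidity, $\mathcal M(A)$ satisfies the hypotheses of ($\beta$). So $\Psi(A)$ is contractible.

Continuous real functions on the compact set $A$ extend to $E$. Since $A$ is a Euclidean neighborhood retract, there is a retraction $\rho:O\to A$ with $O$ open in $E$. Put
$$U'=\{u\in O:[u,\rho(u)]\subset U\}.$$
This set is open, and its inclusion in $U$ is homotopic to a map that factors through $A$. Composition with the homotopy preserves constant maps and commutes with evaluation, so it induces a simplicial homotopy on $\Psi$. Thus $\Psi(U')\to\Psi(U)$ factors up to homotopy through $\Psi(A)$.

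Finally, let $A$ be a copy of an affine pattern. After an affine change of coordinates, $E=\mathbb R^N\times E'$ and $A=C\times\{0\}$. Shrinking $U$, we may assume that $U=U_0\times V$, where $V$ is convex and $C\to U_0$ is a homotopy equivalence.

Let $\mathcal L_0$ consist of the affine self-maps $\ell$ of $\mathbb R^N$ with $\ell(\mathrm{co}\,C)\subset U_0$ whose linear part has norm less than $1/2$. Precomposition with the homotheties centred at a point of $C$ deforms $\mathcal L_0$ onto the set $U_0$ of constant maps. Let $\mathcal L_1\subset\mathcal M(U_0)$ be an open ball about the identity, disjoint from $\mathcal L_0$.

The sets $\{\ell:\operatorname{dist}(\ell(c),C)\le\varepsilon\text{ for all }c\in C\}$ are compact, because $C$ spans $\mathbb R^N$ affinely. By rigidity, their intersection over $\varepsilon>0$ lies in the open set $\mathcal L_0\cup\mathcal L_1$. Hence $\mathcal M(U_0')\subset\mathcal L_0\cup\mathcal L_1$ for some open $U_0'$ with $C\subset U_0'\subset U_0$. With $U'=U_0'\times V$ we get
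$$\Psi(U')\subset\Psi\big(U,(\mathcal L_0\cup\mathcal L_1)\times\mathcal M(V)\big)\subset\Psi(U).$$
The middle complex is contractible by ($\beta$). $\square$

The next proof uses the induction over skeleta familiar from graph approximation theorems (see [8]).

**Lemma 4.** *Let $C$ be rigid, let $L$ be a nonempty subcomplex of a finite simplicial complex $K$, let $\Omega\subset E$ be open, and let $g:\Omega\to\mathbb R^m\setminus\{0\}$ be continuous. Let $F:K\to2^\Omega$ be u.s.c. and $C$-valued, with $F(y)=\{f(y)\}$ for $y\in L$. Then the stable map*
$$SL\xrightarrow{\ S(gf)\ }S^m\xrightarrow{\ \Sigma^m\lambda\ }\Sigma^mR$$
*extends over $SK$. If all values of $F$ are convex, then $S(gf)$ itself extends.*

*Proof.* Let $n=\dim K$. We construct finite families $\mathcal O_n,\dots,\mathcal O_0$ of closed subsets of $K$, in this order. The interiors of the members of each family will cover $K$. Each member $O$ will come with open sets satisfying
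$$F(O)\subset U_O'\subset U_O\subset\Omega,$$
such that $\Psi(U'_O)\to\Psi(U_O)$ is null-homotopic.

Suppose that $\mathcal O_j$ has been chosen for all $j>k$. For $y\in K$, let $U_y$ be the intersection of $\Omega$ and the sets $U'_O$ over all previously chosen $O$ that contain $y$. Apply Lemma 3 to $F(y)\subset U_y$ to obtain $U'_y$. Choose a closed neighborhood $O_y$ of $y$ with $F(O_y)\subset U_y'$ that misses every previously chosen set not containing $y$. Let $\mathcal O_k$ consist of finitely many $O_y$ whose interiors cover $K$. By construction,
$$O\in\mathcal O_k,\quad O'\in\mathcal O_j,\quad k<j,\quad O\cap O'\ne\emptyset\quad\Longrightarrow\quad U_O\subset U'_{O'}.\tag{3}$$

Subdivide $K$ so finely that every $k$-simplex $\sigma$ lies in some $O_\sigma\in\mathcal O_k$, and order the vertices. Then $f$ defines a map $\tilde f:L\to|\Omega^\bullet|$ lifting $f$, with $\tilde f(\sigma)\subset\Psi(U_{O_\sigma})$.

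We extend $\tilde f$ over $K$, keeping this inclusion. On the remaining vertices we choose any values allowed by it. If $\tilde f$ is defined on $\partial\sigma$, then (3) gives $\tilde f(\partial\sigma)\subset\Psi(U'_{O_\sigma})$, so it extends to a map $\sigma\to\Psi(U_{O_\sigma})$. We obtain $\tilde f:K\to\Psi(\Omega)$.

Now consider the stable cofibre sequence
$$\Psi(\Omega)/|\Omega^\bullet|\longrightarrow S|\Omega^\bullet|\longrightarrow S\Psi(\Omega).$$
By (2) and Lemma 1 a), the map $\Sigma^m\lambda\circ Sg$ on the middle term vanishes on the first term. It therefore extends over $S\Psi(\Omega)$. Composing the extension with $S\tilde f$ proves the first assertion.

For convex values, run the same induction with $|U^\bullet|$ in place of $\Psi(U)$. This extends $gf$ itself over $K$. $\square$

**Theorem 1.** *Let $C$ be a rigid pattern, let $r\le\nu(C)$ be a nonnegative integer, and let $I$ be any nonempty set. Assume that:*

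*1) for each $i\in I$, $X_i$ is a convex subset of a locally convex Hausdorff space $E_i$, and $D_i\subset X_i$ is nonempty and compact;*

*2) each $T_i:X=\prod_jX_j\to2^{D_i}$ is u.s.c. and $C$-valued;*

*3) at most $r$ of the correspondences $T_i$ have a nonconvex value.*

*Then some $x^*\in\prod_iD_i$ satisfies $x_i^*\in T_i(x^*)$ for all $i$.*

*Proof.* Replace the convex-valued correspondences by their product. Adding one-point factors if necessary, we may assume that $I=\{0,\dots,r\}$ and that $T_0$ has convex values. Suppose that $T=\prod T_i$ has no fixed point.

There is then a product $V=\prod V_i$ of convex symmetric neighborhoods of zero such that
$$x\notin T(x)+V\quad\text{for all }x\in X.\tag{4}$$
Otherwise there would be nets $x_\alpha$ and $z_\alpha\in T(x_\alpha)$ with $x_\alpha-z_\alpha\to0$. A cluster point of $(z_\alpha)$ in $\prod D_i$ would be a fixed point, because $T$ has a closed graph.

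Choose polytopes $\Pi_i\subset\mathrm{co}\,D_i$ and continuous Schauder projections $s_i:D_i\to\Pi_i$ with $s_i(z)-z\in V_i$. Extend each $s_i$ to a continuous map $E_i\to\Pi_i$. Identify $\Pi_i$ affinely with a subset of the interior of a cube $Q_i=[-1,1]^{m_i}$, where $m_i\ge1$. Put
$$Q=\prod Q_i,\qquad \Pi=\prod\Pi_i,\qquad L_i=\{u\in Q:u_i\in\partial Q_i\}.$$
Let $\rho:Q\to\Pi$ be a retraction. Let $\theta:Q\to[0,1]$ be continuous, equal to $1$ on $\Pi$ and to $0$ on $\partial Q$. Define
$$F_i(u)=\{u_i\}\times\theta(u)\,T_i(\rho(u)),\qquad \Omega_i=\{(v,z)\in\mathbb R^{m_i}\times E_i:v\ne s_i(z)\}.$$
Each $F_i$ is u.s.c. and $C$-valued, and $F_0$ has convex values.

The open set $O_i=\{u:F_i(u)\subset\Omega_i\}$ contains $L_i$. These sets cover $Q$. Indeed, a point $u$ outside all of them satisfies $u_i=s_i(\theta(u)z_i)$ for some $z_i\in T_i(\rho(u))$ and every $i$. Then $u\in\Pi$, so $\theta(u)=1$ and $\rho(u)=u$, contrary to (4). A fine triangulation of $Q$ thus has subcomplexes $K_i$ with $L_i\subset K_i\subset O_i$ and $\bigcup K_i=Q$.

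Apply Lemma 4 to $F_i$ on $(K_i,L_i)$, with $g(v,z)=v-s_i(z)$. On $L_i$ the map $gf$ is $u\mapsto u_i-s_i(0)$, which is homotopic to $u\mapsto u_i$ in $\mathbb R^{m_i}\setminus\{0\}$. Since $Q$ is contractible, $SK\simeq Q/K$ naturally for nonempty subcomplexes $K$ of $Q$.

Put $\lambda_0=1_{\mathbb S}$ and $\lambda_i=\lambda$ for $i\ge1$. We conclude that the projection $Q/L_i\to Q_i/\partial Q_i$, followed by $\Sigma^{m_i}\lambda_i$, factors stably through $Q/K_i$.

Smash these factorizations together and precede them by the diagonal. The composite
$$Q/\partial Q\longrightarrow\bigwedge_iQ/L_i\longrightarrow\bigwedge_iQ_i/\partial Q_i$$
is a homeomorphism of spheres. The diagonal $Q/\partial Q\to\bigwedge_iQ/K_i$ is constant, because the $K_i$ cover $Q$. Hence $\lambda^{\wedge r}=0$, which contradicts $r\le\nu(C)$. $\square$

Combining Theorem 1 with Example 2 extends Himmelberg's theorem to non-acyclic values.

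**Corollary 1.** *Let $C$ be a fake projective plane with trivial automorphism group. Let $X$ be a convex subset of a locally convex Hausdorff space, and let $D\subset X$ be nonempty and compact. If $T:X\to2^D$ is u.s.c. and each value is a nonempty compact convex set or is homeomorphic to $C$, then $T$ has a fixed point.*

The bound in Theorem 1 is exact. The counterexamples do not require rigidity.

**Theorem 2.** *Let $C$ be any pattern and let $r>\nu(C)$ be an integer. There are finite-dimensional compact convex sets $X_1,\dots,X_r$ and u.s.c. correspondences $T_i:\prod_jX_j\to2^{X_i}$ such that:*

*1) every value is a point or a copy of $C$;*

*2) no $x$ satisfies $x_i\in T_i(x)$ for all $i$.*

*Proof.* Identify $C$ with a copy in $\mathbb R^m$, and let $\rho:O\to C$ be a retraction of an open neighborhood. On $Y=\mathbb R^m\times[0,1]$ define the u.s.c. correspondence
$$G(z,t)=\begin{cases}\{t\rho(z)\},&z\in O,\\ tC,&z\notin O.\end{cases}$$
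Put $\Omega=\{(y,x)\in Y\times\mathbb R^m:x\notin G(y)\}$. Define $j:\mathbb R^m\setminus\{0\}\to\Omega$ by $j(x)=((0,0),x)$.

For $c\in C$, $x\in C^*=\mathbb R^m\setminus C$ and $0\le s\le1$, the points
$$((sc,0),\,x-c),\qquad((c,s),\,x-c+sc),\qquad(((1-s)c,1),\,x)$$
belong to $\Omega$. These three homotopies join $j\delta$ to a map independent of $c$. Hence $Sj\circ\hat\delta$ factors through $C_+\wedge SC^*\to SC^*$, and
$$Sj\circ\hat\delta\circ(\iota\wedge1)=0 .$$
By (C), the map $\hat\delta\circ(\iota\wedge1)$ is identified with $\Sigma^m\big(e\circ(1\wedge\iota^\vee)\big)$. Since $\iota^\vee$ is split surjective, $Sj\circ\Sigma^me=0$. So $Sj$ factors stably through $\Sigma^m\lambda$, and $(Sj)^{\wedge r}$ is stably zero.

Joins are suspensions of smash products. Consequently, for large $k$, the map
$$1*j*\dots*j:\ S^{k-1}*S^{m-1}*\dots*S^{m-1}\longrightarrow S^{k-1}*\Omega*\dots*\Omega,$$
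with $r$ factors $j$, is null-homotopic.

Let $\Omega'$ consist of the points $(w_0,\dots,w_r)\in\mathbb R^k\times(Y\times\mathbb R^m)^r$ such that $w_0\ne0$ or $w_i\in\Omega$ for some $i\ge1$. The formula
$$\sum_it_iw_i\longmapsto\Big(\frac{t_i}{\max_lt_l}\,w_i\Big)_{0\le i\le r}$$
maps the second join into $\Omega'$. It identifies the first join with the boundary of the product of unit balls $B=B^k\times(B^m)^r$. Since $j$ is the restriction of a linear map, it follows that
$$J(u_0,\dots,u_r)=\big(u_0,(0,u_1),\dots,(0,u_r)\big)$$
is null-homotopic as a map $\partial B\to\Omega'$.

Also $J(u)\in\Omega'$ whenever $u\neq0$. There is thus a continuous map
$$\big(\xi_0,(y_1,\xi_1),\dots,(y_r,\xi_r)\big):\mathbb R^k\times(\mathbb R^m)^r\to\Omega'$$
that agrees with $J$ outside $B$. Put
$$T_0(u)=\{u_0-\xi_0(u)\},\qquad T_i(u)=u_i-\xi_i(u)+G(y_i(u))\quad(1\le i\le r).$$
These correspondences are u.s.c., satisfy 1), and equal $\{0\}$ outside $B$. Their ranges are bounded, so we may restrict them to a product of large balls.

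A collective fixed point would satisfy $\xi_0(u)=0$ and $\xi_i(u)\in G(y_i(u))$ for all $i\ge1$. The definition of $\Omega'$ excludes this. Finally, replace $T_0$ and $T_1$ by their product. $\square$

## 4. Fuzzy equilibria of fuzzy abstract economies

### 4.1. The model

We follow [20]. Let $I$ be a nonempty set of agents with action sets $X_i$, and put $X=\prod_iX_i$. Let $\mathcal F(X_i)$ be the set of functions $X_i\to[0,1]$.

**Definition 4.** A *fuzzy abstract economy* $\Gamma=(X_i,A_i,B_i,P_i,a_i,b_i,p_i)_{i\in I}$ consists of constraints $A_i,B_i:X\to\mathcal F(X_i)$, preferences $P_i:X\to\mathcal F(X_i)$, and levels $a_i,b_i,p_i:X\to(0,1]$.

Put $A_i'(x)=\{z:A_i(x)(z)\ge a_i(x)\}$. Define $B_i'$ and $P_i'$ in the same way, using $b_i$ and $p_i$. Write
$$H_i(x)=A_i'(x)\cap P_i'(x),\qquad W_i=\{x:H_i(x)\ne\emptyset\}.$$

**Definition 5.** A *fuzzy equilibrium* is a point $x^*$ such that $x_i^*\in\overline{B_i'}(x^*)$ and $H_i(x^*)=\emptyset$ for all $i$. Here the graph of $\overline{B_i'}$ is the closure of the graph of $B_i'$.

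**Definition 6.** A *regular economy* is a fuzzy abstract economy, together with correspondences $G_i:W_i\to2^{X_i}$, such that for each $i$:

1) $X_i$ is a convex subset of a locally convex Hausdorff space and contains a nonempty compact set $D_i$;

2) $B_i'$ is u.s.c. with nonempty compact values, and $H_i(x)\subset B_i'(x)\subset D_i$ for all $x$;

3) $W_i$ is open;

4) $G_i$ is u.s.c. with nonempty compact values, and $G_i(x)\subset H_i(x)$ and $x_i\notin G_i(x)$ for $x\in W_i$.

The values of $B_i'$ and $G_i$ are the *decision sets* of agent $i$. The agent is *nonconvex* if one of them is not convex.

Condition 4) is an exact form of the selection property in [20], without convexity. Under 2) we have $\overline{B_i'}=B_i'$.

### 4.2. Existence of equilibria

The first half of the next lemma is the joining argument used in [20].

**Lemma 5.** *a) In a regular economy, let $T_i=G_i$ on $W_i$ and $T_i=B_i'$ elsewhere. Then each $T_i$ is u.s.c., and every collective fixed point of $(T_i)$ is a fuzzy equilibrium.*

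*b) Let the $X_i$ be nonempty, compact and convex, and let the $T_i:X\to2^{X_i}$ be u.s.c. with nonempty compact values. There is a regular economy whose fuzzy equilibria are exactly the collective fixed points of $(T_i)$, and in which each decision set of agent $i$ is $X_i$ or a value of $T_i$.*

*Proof.* a) Since $G_i\subset B_i'$ on $W_i$, for every open $U$ we have
$$\{x:T_i(x)\subset U\}=\{x\in W_i:G_i(x)\subset U\}\cup\{x:B_i'(x)\subset U\}.$$
This set is open. By 4), a collective fixed point $x^*$ lies in no $W_i$. Hence $H_i(x^*)=\emptyset$ and $x_i^*\in B_i'(x^*)$.

b) Let $A_i$, $B_i$ and all the levels be identically $1$. Let $P_i(x)$ be the indicator function of $T_i(x)$ when $x_i\notin T_i(x)$, and zero otherwise. Then $W_i=\{x:x_i\notin T_i(x)\}$ is open. Take $D_i=X_i$ and $G_i=T_i|_{W_i}$. $\square$

We first bound the number of nonconvex agents. The number of convex agents remains arbitrary.

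**Theorem 3.** *Let $C$ be a rigid pattern and let $r\ge1$ be an integer. The following are equivalent:*

*1) every regular economy with at most $r$ nonconvex agents, in which each decision set is convex or a copy of $C$, has a fuzzy equilibrium;*

*2) $r\le\nu(C)$.*

*If 2) fails, there is a counterexample with $r$ agents and finite-dimensional compact action sets.*

*Proof.* If 2) holds, apply Theorem 1 to the correspondences of Lemma 5 a). If it fails, apply Lemma 5 b) to the correspondences of Theorem 2. $\square$

Example 1 and Lemmas 1 d) and 2 now give the following.

**Corollary 2.** *Consider regular economies in which each decision set is convex or an affine copy of $C$.*

*1) There is a set $C\subset\mathbb R^9$, homeomorphic to $\mathbb{CP}^2$, such that every such economy with at most two nonconvex agents has a fuzzy equilibrium, while some economy with three agents has none.*

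*2) For every $r$ there is a connected affine pattern $C$, acyclic over no field, such that every such economy with at most $r$ nonconvex agents has a fuzzy equilibrium.*

Without a bound on the number of agents, there is a largest admissible class of polyhedra.

**Theorem 4.** *For a class $\mathcal V$ of polyhedra, consider the regular economies in which each decision set is convex or homeomorphic to a member of $\mathcal V$. The following are equivalent:*

*1) all these economies have a fuzzy equilibrium;*

*2) all those with finitely many agents and finite-dimensional compact action sets have a fuzzy equilibrium;*

*3) every member of $\mathcal V$ is rationally acyclic.*

*Proof.* Clearly 1) implies 2).

If $C\in\mathcal V$ is not rationally acyclic, then $\nu(C)<\infty$ by Lemma 1 d). Theorem 2 and Lemma 5 b) give a counterexample to 2) with $\nu(C)+1$ agents. Thus 2) implies 3).

Assume 3), and let the $T_i$ be as in Lemma 5 a). Their product is u.s.c. and takes its values in the compact set $\prod_iD_i$. These values are rationally acyclic, by the Künneth formula and the continuity of Čech homology. By (A) the product has a fixed point, which is a fuzzy equilibrium. $\square$
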